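\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dz}[1]{[\![#1]\!]}
\newcommand{\tN}{\widetilde N}

\title{A Size-Independent Density Criterion for Ergodic Oscillations over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized affine dynamics over networks often oscillate forever. Ergodicity identifies the mean of the oscillations, but their law is generated by discrete choices and can be fractal. We give a sufficient condition for this law to have a density. The dynamics is assumed to be stable, with finitely many invertible modes drawn independently, strongly irreducible matrices, and no common fixed point. The condition is that the mean loss of volume per step be small compared with the activation probability of certain small sets of modes, called cells. The constant in this comparison is not explicit, but it depends neither on the size of the network nor on the real coefficients. It follows that the gossip dynamics of Ravazzi, Frasca, Tempo and Ishii for PageRank and for opinions, with no added step size, have absolutely continuous limit laws on strongly connected networks with enough reciprocal links per node, under simple nondegeneracy conditions. For localization with generic measurements, the same holds below one absolute gain on all rectangular grids and all complete graphs with at least four nodes. The main tool is a high-frequency spectral gap that is uniform over all strongly irreducible families of real matrices of bounded dimension and cardinality.
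\end{abstract}

\section{Introduction}

A gossip algorithm updates a few randomly chosen nodes at a time. When the local updates share no equilibrium, the state never comes to rest. Ravazzi, Frasca, Tempo and Ishii~\cite{RFTI} studied three dynamics of this kind. They showed that the state converges in distribution to a random vector $x_\infty$, and that time-averaging recovers $\Exp[x_\infty]$, which is the desired solution. The nature of the law of $x_\infty$ was left undetermined. It matters as soon as one asks for more than the mean, for instance how often one page outranks another or an opinion exceeds a threshold.

The obstacle is well known. For one agent pulled between two fixed opinions, the limit law is a Bernoulli convolution~\cite{ACFO,PT}. It lives on a Cantor set for gains in $(1/2,1)$. It has a density for almost every gain in $(0,1/2)$~\cite{Sol}, but not for all of them~\cite{Erd}. The general analysis in~\cite{ACFO} accordingly concentrates on the first two moments, and fractal laws reappear in mean-field opinion models~\cite{CC}.

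In higher dimension, Lindenstrauss and Varj\'u~\cite{LV} obtain densities for weakly contracting similarities whose rotations have a spectral gap. Kittle and Kogler~\cite{KK} use a separation condition instead. These hypotheses are verified for algebraic coefficients, and the constants depend on the dimension. Criteria for projections of planar self-affine measures are given in~\cite{ARW}. Gossip updates are not similarities, their weights are arbitrary real numbers, and their dimension grows with the network.

In this work we prove a density criterion that involves no arithmetic assumption and no dependence on the dimension. It applies to stable, invertible, strongly irreducible dynamics without a common fixed point. Its hypothesis is checked by computing determinants and counting small subgraphs. We apply it to the three examples of~\cite{RFTI}.

The first example is localization from relative measurements. The limit law has a density if the gain is less than an absolute constant times the fraction of edges covered by edge-disjoint inconsistent 4-cycles.

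The second example is PageRank with teleportation parameter $m$, on a strongly connected loopless graph of $n$ pages with out-degrees at least two. The limit law has a density if at least $Cn/(1-m)$ pairs of pages link to each other, where $C$ is an absolute constant.

The third example is the gossip version of the Friedkin--Johnsen model~\cite{FJ}. Suppose that the influence graph is strongly connected, some agent is stubborn, no interpersonal weight exceeds $1/2$, and at least $Cn$ pairs influence each other. Then there are only two possibilities: all stubborn agents have the same prejudice and consensus is reached, or the opinion vector has a limiting density on $\R^n$.

The proof borrows several ideas. Ruling out almost invariant measures on a dual group by comparing valuations goes back to Burger~\cite{Bur} and Shalom~\cite{Sha}. The use of Thom's almost laws~\cite{Tho} to exclude compact specializations comes from the proof by Chen, Hurtado and Lee~\cite{CHL} of Breuillard's height gap~\cite{Bre}. We also use Razmyslov's trace identity (see~\cite{Row}), and entropy and maximum-principle arguments in the manner of Furstenberg~\cite{Fur}. High-frequency gaps for groups with algebraic entries appear in~\cite{BISG}. To our knowledge, the uniform gap of Theorem~\ref{thm:gap}, the criterion of Theorem~\ref{thm:main}, and the three applications are new.

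\subsection{Paper outline}
Section~\ref{sec:models} recalls the general dynamics and the three examples. Section~\ref{sec:main} states the criterion and applies it, and Section~\ref{sec:end} discusses its limitations. The two main proofs are in the Appendices.

\subsection{Notation and preliminaries}
Graphs have $n\ge3$ nodes and edge set $\E$. The coordinate vectors are $e_i$, and $\1$ is their sum. The distance from $s\in\R$ to $\Z$ is $\dz{s}$. The image of a measure $\nu$ under a map $f$ is $f\nu$, and $d_{\rm TV}(\nu,\nu')=\sup_F|\nu(F)-\nu'(F)|$.

A family of invertible matrices on a real or complex space is \emph{irreducible} if it preserves no nonzero proper subspace. It is \emph{strongly irreducible} if it preserves no finite union of such subspaces.

\begin{lemma}\label{lem:pos}
An irreducible family of matrices whose eigenvalues are all real and positive is strongly irreducible.
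\end{lemma}
\begin{IEEEproof}
Each matrix $P$ permutes the maximal members of an invariant finite union, so some power $P^k$ preserves each of them. Since its spectrum is positive, $P$ is a real polynomial in $P^k$.
\end{IEEEproof}

\section{Ergodic affine dynamics over networks}\label{sec:models}

Let $\X$ be a finite-dimensional Euclidean space and $\Theta$ a finite set of \emph{modes}. Mode $\theta$ has probability $p_\theta>0$ and acts by $f_\theta(x)=P_\theta x+u_\theta$. With $\theta(k)$ i.i.d., consider
\begin{equation}\label{eq:dyn}
x(k+1)=P_{\theta(k)}x(k)+u_{\theta(k)}.
\end{equation}
We call~\eqref{eq:dyn} \emph{stable} if $\Exp\log\|P_{\theta(k)}\cdots P_{\theta(1)}\|<0$ for some $k$. The following facts are standard~\cite{DF,RFTI}.

\begin{proposition}[Ergodicity]\label{prop:erg}
A stable dynamics has a unique invariant law $\mu=\sum_\theta p_\theta f_\theta\mu$. For any integrable $x(0)$ independent of the modes, the law of $x(k)$ converges weakly to $\mu$, and so do the empirical measures of almost every trajectory. Moreover, $\sup_k\Exp|x(k)|^s<\infty$ for some $s>0$.
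\end{proposition}
\begin{IEEEproof}
By stability and submultiplicativity, $\Exp\|P_{\theta(k)}\cdots P_{\theta(1)}\|^s$ decays exponentially for some $s\in(0,1]$. This gives the moment bound. Extend the modes to negative times. The series
$$\sum_{j\ge0}P_{\theta(k-1)}\cdots P_{\theta(k-j)}u_{\theta(k-j-1)}$$
converges almost surely and defines a stationary ergodic solution. Its difference from any other solution tends to zero almost surely. The claims follow, using Birkhoff's theorem for the empirical measures.
\end{IEEEproof}

Our question is whether $\mu$ is absolutely continuous with respect to the Lebesgue measure of $\X$. Some bound on the loss of volume is unavoidable.

\begin{proposition}[Singular oscillations]\label{prop:sing}
If~\eqref{eq:dyn} is stable and $\sum_\theta|\det P_\theta|<1$, then $\mu$ is singular.
\end{proposition}
\begin{IEEEproof}
Let $F$ be a ball. The union of its images under all compositions of $k$ modes has $\mu$-measure at least $\mu(F)$. Its volume is at most $(\sum_\theta|\det P_\theta|)^k\operatorname{vol}F$. Let $k\to\infty$ and then enlarge $F$.
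\end{IEEEproof}

In the three examples from~\cite{RFTI}, the modes are the edges and are equally likely.

\subsection{Sensor localization}
Each edge $\{i,j\}$ of a connected simple graph carries a measurement $b_{ij}=-b_{ji}$. Put $a_{ij}=e_i-e_j$. For a gain $\gamma\in(0,1)$, the update is
\begin{equation}\label{eq:loc}
f_{ij}(x)=x+\gamma a_{ij}(b_{ij}-a_{ij}^\top x)
\end{equation}
on $\X=\{x:\1^\top x=0\}$. Each matrix $I-\gamma a_{ij}a_{ij}^\top$ strictly shortens every vector that it does not fix. A product containing all edges therefore has norm less than one on $\X$, and the dynamics is stable. By Proposition~\ref{prop:sing}, $\mu$ is singular when $|1-2\gamma|<1/|\E|$.

\subsection{PageRank computation}
Consider a directed graph without loops, with out-degrees $n_i$. Let $m\in(0,1)$ and $r=m/(m+(1-m)|\E|)$. The link $(i,j)$ acts by
\begin{equation}\label{eq:pr}
f_{ij}(x)=(1-r)\Big(x+\frac{x_i}{n_i}(e_j-e_i)\Big)+\frac rn\1 .
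\end{equation}
The state space is the hyperplane $\1^\top x=1$, with any choice of origin. The matrices have $1$-norm $1-r$, so the dynamics is stable. On a fixed graph, Proposition~\ref{prop:sing} shows that $\mu$ is singular for $m$ close to one.

\subsection{Opinion dynamics}
Consider a directed graph with a loop at every node and out-degrees $d_i\ge2$, loops included. Let $W$ be a row-stochastic matrix supported on its edges, and let $v\in\R^n$ be the vector of prejudices. Agent $i$ is \emph{stubborn} if $W_{ii}>0$. Set
$$s_i=W_{ii}/d_i,\qquad w_{ij}=(1-W_{ii})W_{ij}\ \ (j\ne i),\qquad w_{ii}=0.$$
After substitution of its coefficients, the gossip rule of~\cite{RFTI} reads
\begin{equation}\label{eq:fj}
f_{ij}(x)=x+\big(w_{ij}(x_j-x_i)+s_i(v_i-x_i)\big)e_i
\end{equation}
on $\X=\R^n$. Suppose that the graph of $W$ is strongly connected and some agent is stubborn. Then the matrices are nonnegative and their mean is Schur stable~\cite{RFTI}. The expected norm of their products tends to zero, so the dynamics is stable.

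\section{Absolutely continuous oscillations over networks}\label{sec:main}

From now on the matrices $P_\theta$ are invertible. The mean loss of volume per step is
$$\chi=-\sum_\theta p_\theta\log|\det P_\theta| .$$
We compare it with the probability of the following local configurations.

\begin{definition}[Cell]\label{def:cell}
A set $\mathcal C$ of at most $\ell$ modes is an \emph{$\ell$-cell} if there is a subspace $S\subseteq\X$, with $2\le\dim S\le\ell$, such that:
\begin{enumerate}
\item the matrices $P_\theta$, $\theta\in\mathcal C$, preserve $S$ and are strongly irreducible on its complexification;
\item some composition of at most $\ell$ maps $f_\theta^{\pm1}$, $\theta\in\mathcal C$, equals
$$x\mapsto x+\tau(x)z,$$
where $z\in S\setminus\{0\}$ and $\tau$ is an affine function, not identically zero, with $\tau\circ f_\theta=\tau$ for all $\theta\in\mathcal C$.
\end{enumerate}
\end{definition}

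A nonzero translation satisfies the second condition, with $\tau=1$.

\begin{theorem}[Density criterion]\label{thm:main}
For every $\ell\ge2$ there is $c_\ell\in(0,1)$, depending only on $\ell$, with the following property. Let~\eqref{eq:dyn} be stable, with invertible matrices that are strongly irreducible on $\X$ and with maps $f_\theta$ that have no common fixed point. If there are pairwise disjoint $\ell$-cells $\mathcal C_1,\dots,\mathcal C_J$ such that
\begin{equation}\label{eq:crit}
\chi<c_\ell\sum_{j=1}^J\min_{\theta\in\mathcal C_j}p_\theta ,
\end{equation}
then $\mu$ is absolutely continuous.
\end{theorem}

The proof, in Appendix~\ref{app:main}, has three parts. An entropy balance shows that~\eqref{eq:crit} forces one cell to leave regularizations of $\mu$ almost invariant. Almost invariance under that cell gives $\mu$ a part that is absolutely continuous along one direction. Irreducibility then spreads this property to all directions. The second part rests on the next result, proved in Appendix~\ref{app:gap}.

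\begin{theorem}[Uniform gap at high frequencies]\label{thm:gap}
For every $\ell\ge2$ there is $\eps_\ell\in(0,1)$ with the following property. Let $2\le q\le\ell$, let $A_1,\dots,A_\ell\in GL_q(\R)$ be strongly irreducible on $\C^q$, and let $z\in\R^q\setminus\{0\}$. Then there is $R<\infty$, depending on these data, such that every probability measure $\nu$ on $\R^q$ with
\begin{equation}\label{eq:almost}
\max_i d_{\rm TV}(A_i\nu,\nu)\le\eps_\ell,\qquad \int\dz{\langle\xi,z\rangle}\,d\nu(\xi)\le\eps_\ell
\end{equation}
satisfies $\nu\{|\xi|\le R\}\ge1/4$.
\end{theorem}

One consequence of Theorem~\ref{thm:main} is that time-averaging is also valid for discontinuous statistics.

\begin{corollary}[Ergodicity of rankings and thresholds]
Under the assumptions of Theorem~\ref{thm:main}, let $F\subseteq\X$ be a Borel set whose boundary has zero volume. From every initial state, the fraction of time spent in $F$ converges almost surely to $\mu(F)$.
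\end{corollary}
\begin{IEEEproof}
Since $\mu(\partial F)=0$, this follows from Proposition~\ref{prop:erg} and the portmanteau theorem.
\end{IEEEproof}

\begin{remark}[Arbitrary rotations]
Let $R_1,R_2$ generate a dense subgroup of $SO(3)$, and let $z\ne0$. The four equally likely maps $x\mapsto\lambda R_ix\pm z$ form a $4$-cell, because their group contains the translation by $2z$. Their invariant law thus has a density for every $\lambda\in(e^{-c_4/12},1)$. This interval is independent of the rotations. For such systems, the spectral gap hypothesis of~\cite{LV} is therefore not needed for absolute continuity.
\end{remark}

In the applications we write $c=c_8$, an absolute constant.

\subsection{Sensor localization (cont'd)}
A cycle is \emph{inconsistent} if the measurements along it have nonzero sum.

\begin{theorem}[Density for localization]\label{thm:loc}
Suppose that the graph is connected and contains $J\ge1$ edge-disjoint inconsistent 4-cycles. If $0<\gamma<cJ/(4|\E|)$, then the invariant law of~\eqref{eq:loc} is absolutely continuous on $\{\1^\top x=0\}$.
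\end{theorem}
\begin{IEEEproof}
We have $\gamma<1/4$, so the eigenvalues $1$ and $1-2\gamma$ are positive. Take a connected subgraph and the complex zero-sum vectors supported on its nodes. A nonzero subspace invariant under its edges contains some $x$ with $x_i\ne x_j$ on one of them, and hence contains $a_{ij}$. Adjacent edge vectors are not orthogonal, so the subspace contains all edge vectors of the subgraph. Lemma~\ref{lem:pos} gives strong irreducibility, both for the whole graph and for each 4-cycle.

Label an inconsistent cycle $1,2,3,4$, and put $F_1=f_{12}f_{34}$ and $F_2=f_{23}f_{41}$. Then $F_k(x)=x+\gamma(g_k-L_kx)$, where
$$g_1=b_{12}a_{12}+b_{34}a_{34},\qquad g_2=b_{23}a_{23}+b_{41}a_{41},$$
and $I-L_1$, $I-L_2$ are the commuting permutations $(12)(34)$ and $(23)(41)$. Therefore
\begin{align*}
F_1F_2-F_2F_1&=\gamma^2(L_2g_1-L_1g_2)\\
&=\gamma^2(b_{12}+b_{23}+b_{34}+b_{41})\,z,
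\end{align*}
with $z=e_1-e_2+e_3-e_4$. Thus $F_1F_2(F_2F_1)^{-1}$ is a nonzero translation. The cycle is an $8$-cell, and there is no common fixed point. Finally, $\chi=-\log(1-2\gamma)\le4\gamma<cJ/|\E|$, so Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\begin{remark}[One gain for all sizes]
If the measurement noise has a joint density, all cycles are almost surely inconsistent. In a rectangular grid with at least two rows and columns, the squares of one checkerboard color give $J\ge|\E|/8$. In a complete graph with $n\ge4$, pairing the nodes gives $J=\binom{\lfloor n/2\rfloor}{2}\ge|\E|/10$. Every gain $0<\gamma<c/40$ therefore works on all these networks.
\end{remark}

\subsection{PageRank computation (cont'd)}

\begin{theorem}[Density for PageRank]\label{thm:pr}
Suppose that the graph is strongly connected, has no loops, and has all out-degrees at least two. If the number $M$ of pairs of pages that link to each other satisfies
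$$M\ge\frac{8n}{c(1-m)},$$
then the invariant law of~\eqref{eq:pr} is absolutely continuous on $\{\1^\top x=1\}$.
\end{theorem}
\begin{IEEEproof}
The eigenvalues $1-r$ and $(1-r)(1-1/n_i)$ are positive. Take a strongly connected subgraph and the complex zero-sum vectors supported on its nodes. An invariant subspace containing a vector with $x_i\ne0$ contains $e_j-e_i$ for each link $(i,j)$ of the subgraph. Repeating this from $j$, we obtain all link vectors. Lemma~\ref{lem:pos} gives strong irreducibility.

Now let $\{i,j\}$ and $\{h,j\}$ be distinct reciprocal pairs. Their four links form a strongly connected subgraph. The matrices of $f_{ij}$ and $f_{hj}$ commute, and
$$f_{ij}f_{hj}-f_{hj}f_{ij}=\frac{r(1-r)}n\Big(\frac{e_j-e_i}{n_i}-\frac{e_j-e_h}{n_h}\Big)\ne0 .$$
The commutator is the translation by this vector. So the four links form an $8$-cell, and there is no common fixed point.

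Remove adjacent reciprocal pairs two at a time until only a matching remains. This produces $J\ge(M-n)/2$ disjoint cells. Since $-\log(1-r)\le r/(1-r)$ and $-\log(1-1/n_i)\le2/n_i$,
$$\chi\le\frac{nm}{(1-m)|\E|}+\frac{2n}{|\E|}\le\frac{2n}{(1-m)|\E|}<\frac{cJ}{|\E|}.$$
Theorem~\ref{thm:main} applies.
\end{IEEEproof}

The degree assumption cannot be omitted. If $n_i=1$, one mode is not invertible, and $\mu$ charges a proper affine subspace.

\subsection{Opinion dynamics (cont'd)}
A pair of distinct agents is \emph{mutual} if $W_{ij}W_{ji}>0$.

\begin{theorem}[Consensus or density]\label{thm:fj}
Suppose that the graph of $W$ is strongly connected, some agent is stubborn, $W_{ij}\le1/2$ for $i\ne j$, and there are $M\ge8n/c$ mutual pairs. If all stubborn agents have the same prejudice, the invariant law of~\eqref{eq:fj} is the point mass at the corresponding consensus. Otherwise it is absolutely continuous on $\R^n$.
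\end{theorem}
\begin{IEEEproof}
At a common fixed point, the loops force $x_i=v_i$ for each stubborn $i$. The other edges then force $x$ to be constant. Such a point exists exactly when the stubborn prejudices agree, and in that case it carries $\mu$. Assume that they do not agree.

We have $w_{ij}+s_i\le1/2$, so all eigenvalues are positive. An invariant subspace is preserved by $P_{ij}-P_{ii}=w_{ij}e_i(e_j-e_i)^\top$. If it contains a nonconstant vector, it contains some $e_i$, and then every $e_i$ by strong connectivity. The line through $\1$ is not invariant under the loop of a stubborn agent. Lemma~\ref{lem:pos} gives strong irreducibility.

Let $i$ form mutual pairs with three distinct agents $j,k,l$. Consider the modes $(i,j),(j,i),(i,k),(i,l)$ and the subspace $S=\operatorname{span}(e_i,e_j)$, which they preserve. The only complex lines of $S$ preserved by $P_{ik}$ are the two axes, and $P_{ij}$ and $P_{ji}$ each move one of them. With Lemma~\ref{lem:pos}, this verifies the first condition of Definition~\ref{def:cell}.

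For $h\in\{k,l\}$, put $\beta_h=w_{ih}+s_i$ and $\varphi_h(x)=(w_{ih}x_h+s_iv_i)/\beta_h$. The map $f_{ih}$ replaces $x_i$ by $(1-\beta_h)x_i+\beta_h\varphi_h(x)$. Hence
$$f_{ik}f_{il}(f_{il}f_{ik})^{-1}(x)=x+\beta_k\beta_l\big(\varphi_k(x)-\varphi_l(x)\big)e_i .$$
The coefficient of $e_i$ is a nonconstant affine function of $x_k$ and $x_l$, which the four modes leave unchanged. These modes are therefore an $8$-cell.

Remove three-edge stars from the graph of mutual pairs until all degrees are at most two. This gives $J\ge(M-n)/3$ disjoint cells. Also,
$$\sum_{j:(i,j)\in\E}(w_{ij}+s_i)=(1-W_{ii})^2+W_{ii}\le1 .$$
Thus $\chi\le2n/|\E|<cJ/|\E|$, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\section{Concluding remarks}\label{sec:end}
For one agent, the existence of a density depends on the arithmetic of the gain. Theorems~\ref{thm:loc}--\ref{thm:fj} show that enough interaction removes this dependence, under conditions that do not deteriorate as the network grows.

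The method has limitations. The constant $c_\ell$ comes from compactness and Noetherian induction, so the results do not certify a given numerical example. They give no bound on the density or on its smoothness. The applications use reciprocal links or 4-cycles, and networks without short cycles are not covered. Nothing is claimed about scalar Bernoulli convolutions, since a cell needs at least two dimensions.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We work under the assumptions of Theorem~\ref{thm:main} and take Theorem~\ref{thm:gap} as given.

\begin{lemma}\label{lem:hyp}
The law $\mu$ vanishes on proper affine subspaces.
\end{lemma}
\begin{IEEEproof}
Let $q$ be the least dimension of an affine subspace of positive mass. Distinct subspaces of dimension $q$ meet in null sets. Their largest mass is therefore attained, and by finitely many of them. Since $\mu(F)=\sum_\theta p_\theta\mu(f_\theta^{-1}F)$, each $f_\theta$ permutes these maximizers. If $q=0$, their barycenter is a common fixed point. If $0<q<\dim\X$, their directions contradict strong irreducibility.
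\end{IEEEproof}

For a subspace $V$, let $\lambda_V$ be the standard Gaussian measure on $V$. Call a Borel set $F$ \emph{$V$-null} if $\lambda_V(F-x)=0$ for all $x$. Call a measure \emph{$V$-continuous} if it vanishes on all $V$-null sets. These sets form a $\sigma$-ideal. Hence $\mu$ splits uniquely into a $V$-continuous part $\mu^V$ and a part carried by a $V$-null set. The splitting is additive and is compatible with invertible affine maps.

\begin{lemma}\label{lem:line}
If $\mu^V\ne0$ for some line $V$, then $\mu$ is absolutely continuous.
\end{lemma}
\begin{IEEEproof}
A measure that is both $V$-continuous and $V'$-continuous is $(V+V')$-continuous. Indeed, let $F$ be $(V+V')$-null and put $F_1=\{x:\lambda_V(F-x)>0\}$. By Fubini's theorem, $F_1$ is $V'$-null. It is also a union of cosets of $V$, so $F\setminus F_1$ is $V$-null.

Let $q\ge1$ be the largest dimension for which some $\mu^V$ is nonzero. By the preceding observation, the measures $\mu^V$ with $\dim V=q$ are mutually singular. Their masses $\pi(V)$ thus sum to at most one. Invariance gives
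$$\pi(V)=\sum_\theta p_\theta\,\pi(P_\theta^{-1}V).$$
The maximizers of $\pi$ form a finite invariant family, so $q=\dim\X$. The absolutely continuous part of $\mu$ is then nonzero and invariant. By uniqueness it equals $\mu$.
\end{IEEEproof}

For an invertible affine map $f$ with matrix $P$, define the unitary operator $U_f\psi=|\det P|^{-1/2}\psi\circ f^{-1}$ on $L^2(\X)$. Write $U_\theta=U_{f_\theta}$.

\begin{lemma}\label{lem:ent}
There are probability densities $\rho_\eta$, converging weakly to $\mu$ as $\eta\downarrow0$, such that $\psi_\eta=\sqrt{\rho_\eta}$ satisfies
$$\limsup_{\eta\downarrow0}\sum_\theta p_\theta\|U_\theta\psi_\eta-\psi_\eta\|_2^2\le\chi .$$
\end{lemma}
\begin{IEEEproof}
Let $\rho^{(k)}$ be the density of $x(k)$ when $x(0)$ is standard Gaussian, and set $\rho_\eta=\eta\sum_{k\ge0}(1-\eta)^k\rho^{(k)}$. Proposition~\ref{prop:erg} gives the weak convergence. Its moment bound shows that the differential entropy $h(\rho_\eta)$ is bounded above, uniformly in $\eta$. By concavity, $h(\rho^{(k)})\ge h(\rho^{(0)})-k\chi$, and so $h(\rho_\eta)>-\infty$. Moreover,
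$$\rho_\eta=\eta\rho^{(0)}+(1-\eta)\sum_\theta p_\theta f_\theta\rho_\eta .$$
The entropy of a mixture is the mean entropy of its components plus their mean Kullback--Leibler divergence from it. Since $h(f_\theta\rho_\eta)=h(\rho_\eta)+\log|\det P_\theta|$, we get
$$\sum_\theta p_\theta D(f_\theta\rho_\eta\|\rho_\eta)\le\chi+\frac{\eta}{1-\eta}\big(h(\rho_\eta)-h(\rho^{(0)})\big).$$
Now use $D(\rho'\|\rho)\ge\|\sqrt{\rho'}-\sqrt\rho\|_2^2$.
\end{IEEEproof}

We can now prove the theorem, with $c_\ell=(\eps_\ell/\ell)^2$. By~\eqref{eq:crit}, Lemma~\ref{lem:ent} and the disjointness of the cells, there are a cell $\mathcal C$ and a sequence $\eta\downarrow0$ along which
\begin{equation}\label{eq:cellinv}
\|U_\theta\psi_\eta-\psi_\eta\|_2\le\eps_\ell/\ell,\qquad\theta\in\mathcal C .
\end{equation}
Let $S,\tau,z$ be as in Definition~\ref{def:cell}. The kernel in $S$ of the linear part of $\tau$ is nonzero and invariant, so it equals $S$. Writing $x=(y,x')\in S\oplus S^\perp$, we thus have $\tau=\tau(x')$. For $\theta\in\mathcal C$,
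$$f_\theta(y,x')=\big(G_\theta y+b_\theta(x'),f'_\theta(x')\big),\qquad\tau\circ f_\theta'=\tau,$$
where $G_\theta=P_\theta|_S$.

Let $\widehat\psi_\eta(\xi,x')$ be the Fourier transform in $y$, and let $\tilde\nu_\eta$ be the probability measure with density $|\widehat\psi_\eta|^2$. Replacing $\psi_\eta$ by $U_\theta\psi_\eta$ replaces $\tilde\nu_\eta$ by its image under $(\xi,x')\mapsto(G_\theta^{-\top}\xi,f'_\theta(x'))$. Let $\nu_\eta$ be the image of $\tilde\nu_\eta$ under $(\xi,x')\mapsto\tau(x')\xi$. Then~\eqref{eq:cellinv} and the Cauchy--Schwarz inequality give
$$d_{\rm TV}(G_\theta^{-\top}\nu_\eta,\nu_\eta)\le\eps_\ell .$$
By~\eqref{eq:cellinv}, the map $x\mapsto x+\tau(x)z$ moves $\psi_\eta$ by at most $\eps_\ell$ in $L^2$. It multiplies $\widehat\psi_\eta$ by $e^{-2\pi i\tau(x')\langle\xi,z\rangle}$. Since $|e^{2\pi is}-1|\ge4\dz s$, the second inequality in~\eqref{eq:almost} holds for $\nu_\eta$ as well.

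Strong irreducibility passes to inverse transposes. Theorem~\ref{thm:gap}, with matrices repeated if necessary, gives $R$ independent of $\eta$ such that
$$\tilde\nu_\eta\{|\tau(x')|\,|\xi|\le R\}\ge1/4 .$$
By Lemma~\ref{lem:hyp}, $\mu\{|\tau|\le t_0\}<1/8$ for some $t_0>0$. The same holds for $\rho_\eta$ when $\eta$ is small. The measures $\tilde\nu_\eta$ and $\rho_\eta$ have the same $x'$-marginal, so $\tilde\nu_\eta\{|\xi|\le R/t_0\}\ge1/8$.

Choose a nondegenerate centered Gaussian measure $\kappa$ on the line $\R z$ with $\widehat\kappa\ge1/2$ on $\{|\xi|\le R/t_0\}$. By Jensen's inequality and Plancherel's theorem,
$$\int\sqrt{\rho_\eta\,(\rho_\eta*\kappa)}\ge\langle\psi_\eta,\psi_\eta*\kappa\rangle=\int\widehat\kappa\,d\tilde\nu_\eta\ge\frac1{16}.$$
Let $\phi:\X\to[0,1]$ be continuous. Split the first integral with $\phi$ and $1-\phi$, apply the Cauchy--Schwarz inequality, and let $\eta\downarrow0$. This yields
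$$\Big(\int\phi\,d\mu\Big)^{1/2}+\Big(\int(1-\phi)\,d(\mu*\kappa)\Big)^{1/2}\ge\frac1{16}.$$
Hence $\mu$ and $\mu*\kappa$ are not mutually singular. As $\mu*\kappa$ is $\R z$-continuous, $\mu^{\R z}\ne0$. Lemma~\ref{lem:line} completes the proof.

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
We construct a random group element $h$, distributed as its inverse, and a function $\Phi$ on frequencies. At every relevant high frequency, $h$ will increase $\Phi$ with probability at least $0.81$. Under an almost invariant measure, increases and decreases must nearly balance, so such frequencies cannot carry most of the mass.

A \emph{place} of a commutative ring is a multiplicative seminorm with $|1|=1$. It is induced by a homomorphism into an algebraically closed valued field. By Ostrowski's theorem, it is either ultrametric or of the form $|\varphi(\cdot)|^\kappa$, where $\varphi$ is a homomorphism into $\C$ and $0<\kappa\le1$. Besides basic facts on algebraic groups~\cite{Bor}, we use three results.
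\begin{itemize}
\item (Tits~\cite{Tit}) A linear group in characteristic zero is virtually solvable or contains a free group of rank two.
\item (Thom~\cite{Tho}) For all $d$ and $\epsilon>0$, there is a nontrivial element $\omega$ of the free group of rank two such that $\|\omega(U,V)-I\|\le\epsilon$, in operator norm, for all unitary $d\times d$ matrices $U,V$.
\item (Berkovich~\cite[Thm.~1.3.1]{Ber}) In a commutative Banach ring, $\lim_j\|\sigma^j\|^{1/j}$ is the maximum of $|\sigma|$ over the places satisfying $|\cdot|\le\|\cdot\|$.
\end{itemize}

\subsection{Reduction to a generic point}
Fix $q$. Let $\mathcal R$ be the Noetherian ring generated over $\Z$ by the entries of $\ell$ generic matrices, the inverses of their determinants, and the coordinates of a generic vector. A \emph{datum} is a tuple $(A_1,\dots,A_\ell,z)$ satisfying the hypotheses of the theorem, viewed as a homomorphism $\mathcal R\to\R$. Call an ideal \emph{good} if one value of $\eps$ serves all data vanishing on it. We must show that the zero ideal is good.

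Suppose not, and let $\mathfrak p$ be maximal among the ideals that are not good. Some datum vanishes on $\mathfrak p$. The ideal is prime, because a datum that annihilates a product annihilates a factor. Thus $\mathcal O=\mathcal R/\mathfrak p$ is a domain of characteristic zero, over which $z\ne0$.

We shall find a nonzero $\Omega\in\mathcal O$ and one $\eps$ serving all data $\mathcal O\to\R$ at which $\Omega\ne0$. The remaining data vanish on a larger ideal, which is good. So $\mathfrak p$ will be good, a contradiction. From here on, constants may depend on $\mathfrak p$ but not on the datum, unless stated otherwise.

\subsection{Algebraic preparation}
Let $\Gamma\subset GL_q(\mathcal O)$ be generated by the $A_i$, and put $d=q^2$. Every finite-index subgroup of $\Gamma$ contains $d$ linearly independent matrices, because its image under a datum does, by Burnside's theorem. The identity component $G$ of the Zariski closure of $\Gamma$ therefore acts irreducibly. Hence $G$ is reductive with scalar center, and $[G,G]$ is connected, semisimple and irreducible.

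The commutator subgroup $\Gamma_1$ of $\Gamma\cap G$ is Zariski dense in $[G,G]$. Consequently $\Gamma_1\subset SL_q(\mathcal O)$ is not virtually solvable, and it is not covered by finitely many proper subspaces of the matrix space. Choose successively $a_1=I,a_2,\dots,a_{10d}\in\Gamma_1$ so that any $d$ of them are linearly independent.

Let $L(a)$ be the matrix of left multiplication by $a$ in the basis $a_1,\dots,a_d$, and put
$$t(a)=\tr L(a)=q\tr a .$$
The form $t(ab)$ is nondegenerate. Let $\Delta\ne0$ be the product of its Gram determinants over all $d$-element subsets of the $a_i$.

Choose free generators $g_1,g_2$ of a subgroup of $\Gamma_1$, and take Thom's word with $\epsilon=1/(2d)$. Since $\omega=\omega(g_1,g_2)\ne I$, there is $l_0\le d$ such that
$$Z=t(a_{l_0}\omega)-t(a_{l_0})\ne0 .$$

Let $\mathcal A$ consist of the $a_i$, $g_1$, $g_2$ and their inverses, and let $\Gamma_0$ be the group generated by $\mathcal A$. Let $y_1,y_2,\dots$ be the finite list consisting of $t(a_{l_0}\omega)$ and of the values of $t$ on products of three elements of $\mathcal A$. Put $T=\Z[y_1,y_2,\dots]$. Then $\Delta,Z\in T$, and by Cramer's rule $\Delta L(a)$ has entries in $T$ for $a\in\mathcal A$. Thus $L$ maps $\Gamma_0$ into $SL_d(T[1/\Delta])$. If $a_1^*,\dots,a_d^*$ is the basis dual to $a_1,\dots,a_d$ for the form $t(ab)$, then
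\begin{equation}\label{eq:coord}
L(g)=\sum_{l\le d}t(a_lg)L(a_l^*).
\end{equation}

\begin{lemma}\label{lem:abs}
There is a matrix $F$ with $v:=F^\top z\ne0$ such that $pF$ is an integer combination of elements of $\Gamma_0$ for every $p\in\Z[t(g):g\in\Gamma_0]$.
\end{lemma}
\begin{IEEEproof}
Consider the Capelli polynomial
$$\mathsf C(x;b)=\sum_{\pi\in S_d}\operatorname{sgn}(\pi)\,b_0x_{\pi(1)}b_1\cdots x_{\pi(d)}b_d .$$
Let the $x_k=E_{i_kj_k}$ enumerate the matrix units. Take $b_0=E_{li_1}$, $b_k=E_{j_ki_{k+1}}$ for $0<k<d$, and $b_d=E_{j_d1}$. Only the identity permutation contributes, so $\mathsf C=E_{l1}$. If $z_l\neq0$, then $\mathsf C^\top z\ne0$. By multilinearity, some value $F$ with all arguments in $\Gamma_0$ also has $F^\top z\ne0$. Fix its arguments $b$.

As $\mathsf C$ is alternating in $d$ vectors of a $d$-dimensional space, we have Razmyslov's identity
$$\sum_k\mathsf C(x_1,\dots,gx_k,\dots,x_d;b)=t(g)\,\mathsf C(x;b).$$
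The integer span of the values $\mathsf C(x;b)$, $x\in\Gamma_0^d$, is therefore closed under multiplication by each $t(g)$.
\end{IEEEproof}

Let $\Omega$ be the product of $\Delta$, $Z$ and a nonzero coordinate of $v$. Put $B=4d$. The \emph{letters} are the matrices $BI$, the matrices $y_iI$, and the elements of $\mathcal A$. For $g\in\Gamma_0$ and $l\le d$, set
$$X_{g,l}=\Delta\,t(a_lg).$$
At a datum, all these objects become real. For $\Lambda\ge2$, a \emph{$\Lambda$-gauge} is an even subadditive function $N:\R^q\to[0,\infty)$ such that $N(0)=0$ and $N(b\xi)\le\Lambda N(\xi)$ for every letter $b$.

\begin{lemma}\label{lem:comp}
There is a constant $K_0\ge1$ with the following property. Let $N$ be a $\Lambda$-gauge, and suppose that $N(X_{g,l}\xi)\ge\Lambda^{K_0}N(\xi)>0$. Then for each $j$, all but at most $d-1$ indices $i$ satisfy $N(a_j^{-1}ga_i\xi)>N(\xi)$.
\end{lemma}
\begin{IEEEproof}
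Let $\mathcal I$ be any set of $d$ indices, and let $(a_i^*)_{i\in\mathcal I}$ be dual to $(a_i)_{i\in\mathcal I}$. For every matrix $a$,
$$q^2\sum_{i\in\mathcal I}a_i^*aa_i=t(a)I.$$
Indeed, the sum does not depend on the basis and can be computed with matrix units. Hence
$$X_{g,l}I=\sum_{i\in\mathcal I}(q^2\Delta a_i^*a_la_j)(a_j^{-1}ga_i).$$
The first factors belong to a finite list of integer combinations of products of letters, independent of $g$. For a suitable $K_0$, it follows that
$$N(X_{g,l}\xi)\le\Lambda^{K_0-1}\max_{i\in\mathcal I}N(a_j^{-1}ga_i\xi).$$
Every set of $d$ indices thus contains one with the required property.
\end{IEEEproof}

\subsection{Expansion at active places}
For a place of $T$, put $H=\max(2,|y_1|,|y_2|,\dots)$. Every $p\in T$ satisfies $|p|\le H^{C_p}$, where $C_p$ does not depend on the place.

Let $Y_1=\Delta^2Z^e$, and let $\Sigma\subset T$ be the set of entries of the matrices $Y_1L(b)$, for all letters $b$. Each $\sigma\in\Sigma$ has the form $\Delta Z^e\sigma'$, with $\sigma'$ in a finite subset of $T$ independent of $e$. Fix $e\ge1$ so large that every place satisfies
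\begin{equation}\label{eq:e}
H\le B\text{ and }|Z|\le\tfrac12\quad\Longrightarrow\quad\max_{\sigma\in\Sigma}|\sigma|<2 .
\end{equation}

Call a place \emph{active} if $\max_{\sigma\in\Sigma}|\sigma|\ge2$. At an active place, $|\Delta|\ge H^{-C}$ for a constant $C$. Such a place extends uniquely to $T[1/\Delta]$. Each fixed element of this ring is then bounded by a fixed power of $H$.

\begin{lemma}\label{lem:esc}
For every $K\ge1$ there is a finitely supported random element $g$ of $\Gamma_0$, distributed as $g^{-1}$, such that at every active place
$$\Prob\big[\max_{l\le d}|X_{g,l}|\le H^K\big]\le1/10 .$$
\end{lemma}
\begin{IEEEproof}
We first show that at each active place, $|t(w)|>2d$ for some $w\in\Gamma_0$. Otherwise $L(\Gamma_0)$ is bounded, by~\eqref{eq:coord}. If the place is ultrametric, all eigenvalues then have absolute value at most one. So do the $y_i$ and all elements of $T$, contradicting activity. If the place is $|\varphi(\cdot)|^\kappa$, the bounded group $\varphi(L(\Gamma_0))$ is conjugate to a unitary group. Thus $|\varphi(y_i)|\le d$, and $|\varphi(Z)|\le1/2$ by the choice of $\omega$. Applying~\eqref{eq:e} to $|\varphi(\cdot)|$ gives $|\varphi(\sigma)|^\kappa<2$ for all $\sigma\in\Sigma$, again a contradiction.

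The active places with $H\le B$ form a compact set for pointwise convergence, and each $|t(w)|$ is continuous on it. Finitely many elements $w$ therefore suffice on this set. Add the elements that define the $y_i$, and call the resulting list $w_1,\dots,w_s$.

At an active place, some $L(w_i)$ has spectral radius greater than $2$ if $H\le B$, and at least $H/d$ if $H>B$. In both cases this radius is at least $H^\beta$, where $\beta=\log2/\log B$.

Let $g=(w_1^{k_1}\cdots w_s^{k_s})^{\pm1}$, where the sign and the exponents $k_i\in\{D,2D,\dots,10D\}$ are uniform and independent. Fix an active place and an index $i$ as above, and condition on everything except $k_i$. Suppose that two values $k_i>k_i'$ give elements $g,g'$ in the event of the lemma.

By~\eqref{eq:coord} and $\det L=1$, the entries of $L(g)^{\pm1}$ and $L(g')^{\pm1}$ are bounded by a power of $H$ that depends on $K$ but not on $D$. One of $L(gg'^{-1})^{\pm1}$ is conjugate to $L(w_i)^{k_i-k_i'}$. Comparing spectral radii gives $H^{\beta D}\le H^{C(K)}$, which is false for a sufficiently large constant $D$. At most one of the ten values of $k_i$ can therefore lie in the event.
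\end{IEEEproof}

A datum defines a \emph{real place} of $T$ through the usual absolute value. If this place is active, the norm
\begin{equation}\label{eq:N0}
N_0(\xi)=\max_{k\le d}|a_k\xi|
\end{equation}
is an $H^{C_1}$-gauge for a constant $C_1\ge1$. This follows from $a_kb=\sum_iL(a_kb)_{i1}a_i$.

Fix $K\ge K_0\max(C_1,\log_2B)$, put $Q=2^K$, and take $g$ from Lemma~\ref{lem:esc}. Define
$$h=a_j^{-1}ga_i,$$
where $i,j$ are uniform in $\{1,\dots,10d\}$ and all choices are independent. Then $h$ has finite support and is distributed as $h^{-1}$.

\subsection{A gauge modulo one}
At a datum with $\Omega\ne0$, define
$$N(\xi)=\sup_wB^{-|w|}\dz{\langle w\xi,v\rangle},$$
where $w$ ranges over all words in the letters, including the empty word, and $|w|$ is the length. This is a continuous $B$-gauge, bounded by $1/2$. It satisfies
$$N(\xi)=\max\big(\dz{\langle\xi,v\rangle},\,B^{-1}\max_bN(b\xi)\big).$$
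Now $BI$ is a letter, and $\dz{Bs}=B\dz s$ when $\dz s\le1/(2B)$. So if $N(\xi)\le1/(2B)$, some letter multiplies $N(\xi)$ by exactly $B$. By iteration,
\begin{equation}\label{eq:grow}
N(\xi)\le\tfrac12B^{-j}\quad\Longrightarrow\quad\max_{|w|=j}N(w\xi)=B^jN(\xi).
\end{equation}

Index the scalars $X_{g,l}$ by the possible values of $g$ and by $l\le d$. For an integer $m_0\ge1$, set
$$\tN(\xi)=\max_\alpha Q^{-|\alpha|}N(X^\alpha\xi),$$
where the multi-index $\alpha$ has entries in $\{0,\dots,m_0\}$. This is again a continuous $B$-gauge, and $N\le\tN\le1/2$.

\begin{lemma}\label{lem:key}
There are constants $j_0,m_0\ge1$ and $\delta>0$ such that the following holds, with $Y=Y_1^{j_0}$. If $\tN(\zeta)\le\delta$ and $\tN(Y\zeta)>\tN(\zeta)/2$, then
$$\Prob\big[\tN(hY\zeta)>\tN(Y\zeta)\big]\ge0.81 .$$
\end{lemma}
\begin{IEEEproof}
Let $\mathcal J$ be a set of values of $g$ with probability greater than $1/10$. On the ring
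$$T_{\mathcal J}=T[X_{g,l}:g\in\mathcal J,\ l\le d]\subset T[1/\Delta],$$
define $\|p\|$ as the infimum of $\sum|c_{\alpha\beta}|Q^{|\alpha|}B^{|\beta|}$ over all representations $p=\sum c_{\alpha\beta}X^\alpha y^\beta$, with integer coefficients and with $\alpha$ supported on $\mathcal J$. This norm is submultiplicative. It is at least one on nonzero elements, so the ring is complete.

A place bounded by this norm has $|X_{g,l}|\le Q\le H^K$ for all $g\in\mathcal J$. By Lemma~\ref{lem:esc}, its restriction to $T$ is not active. Berkovich's formula gives $\lim_j\|\sigma^j\|^{1/j}<2$ for every $\sigma\in\Sigma$.

The ring is commutative, and there are finitely many $\sigma$ and $\mathcal J$. Hence there is a constant $C_2$ such that every product of $j$ elements of $\Sigma$ has norm less than $C_22^j$, for all $j$ and $\mathcal J$. Choose $j_0$ with $C_2B2^{-j_0}\le1/2$. For each $\mathcal J$ and each product of $j_0$ elements, fix a representation witnessing this bound. Let $m_0\ge1$ bound all exponents of the $X_{g,l}$ in these representations.

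Since $Y\in T$, we have $\tN(Y\zeta)\le C_3\tN(\zeta)$ for a constant $C_3$. We can therefore choose $\delta$ so that $\tN(\zeta)\le\delta$ implies $N(X^\alpha Y\zeta)\le B^{-j_0}/2$ for every allowed $\alpha$.

Let $\zeta$ be as in the statement, and let $\alpha^*$ attain the maximum in $\tN(Y\zeta)$. Let $\mathcal J$ be the set of $g$ such that $\alpha^*_{g,l}=0$ for all $l$. We claim that $\mathcal J$ has probability at most $1/10$.

Suppose otherwise. By~\eqref{eq:grow}, some word $w=b_1\cdots b_{j_0}$ satisfies
$$N(wYX^{\alpha^*}\zeta)=B^{j_0}Q^{|\alpha^*|}\tN(Y\zeta).$$
On the other hand,
$$wY=\sum_{i\le d}\big(Y_1L(b_1)\cdots Y_1L(b_{j_0})\big)_{i1}a_i$$
is a sum of $d^{j_0}$ terms, each a letter times a product of $j_0$ elements of $\Sigma$. Substitute the fixed representations of these products. Their multi-indices $\alpha$ are supported where $\alpha^*$ vanishes, so $\alpha+\alpha^*$ is allowed in the definition of $\tN$. The gauge properties give
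$$N(wYX^{\alpha^*}\zeta)\le d^{j_0}BC_22^{j_0}Q^{|\alpha^*|}\tN(\zeta).$$
As $B=4d$, we obtain $\tN(Y\zeta)\le C_2B2^{-j_0}\tN(\zeta)\le\tN(\zeta)/2$. This contradicts the hypothesis and proves the claim.

For $g\notin\mathcal J$, some $\alpha^*_{g,l}$ is positive. Lowering it by one shows that
$$\tN(X_{g,l}Y\zeta)\ge Q\,\tN(Y\zeta)\ge B^{K_0}\tN(Y\zeta)>0 .$$
Lemma~\ref{lem:comp} now gives the conclusion with probability at least $(9/10)^2$.
\end{IEEEproof}

\subsection{End of the proof}
Fix a datum with $\Omega\ne0$. We claim that there are $R<\infty$ and a Borel function $\Phi:\R^q\to[-\infty,\infty)$, both depending on the datum, such that
\begin{equation}\label{eq:up}
\Prob[\Phi(h\xi)>\Phi(\xi)]\ge0.81
\end{equation}
for all $\xi$ in $\mathcal G=\{|\xi|>R,\ \tN(\xi)\le\delta\}$.

If the real place is active, take $R=1$ and $\Phi=N_0$ from~\eqref{eq:N0}. Since $N_0$ is a norm and $K\ge K_0C_1$, Lemmas~\ref{lem:esc} and~\ref{lem:comp} give~\eqref{eq:up}.

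If the real place is not active, then $0<|Y|<1$, because $BY_1\in\Sigma$ and $\Omega\ne0$. Define
$$k(\xi)=\min\{k\ge0:2^k\tN(Y^k\xi)>\delta\}.$$
Set $\Phi(\xi)=-k(\xi)+\tN(Y^{k(\xi)}\xi)$, with $\Phi(\xi)=-\infty$ if there is no such $k$.

At the datum, the $a_i$ span the real matrices and $v\ne0$. The functionals $\langle a_i\,\cdot,v\rangle$ thus have no common kernel. So there are $c',r'>0$, depending on the datum, such that $\tN(\zeta)\ge c'|\zeta|$ for $|\zeta|\le r'$. For large $|\xi|$, the sequence $|Y^k\xi|$ visits the interval $(|Y|r',r']$, at an index that tends to infinity with $|\xi|$. Hence $k(\xi)$ is finite outside some ball, whose radius we take as $R$.

For $\xi\in\mathcal G$ we have $1\le k=k(\xi)<\infty$. The vector $\zeta=Y^{k-1}\xi$ satisfies
$$\tN(\zeta)\le2^{1-k}\delta\le\delta,\qquad\tN(Y\zeta)>2^{-k}\delta\ge\tN(\zeta)/2 .$$
By Lemma~\ref{lem:key}, $\tN(Y^kh\xi)>\tN(Y^k\xi)$ with probability at least $0.81$. On this event $k(h\xi)\le k$. Since $0\le\tN\le1/2$, it follows that $\Phi(h\xi)>\Phi(\xi)$. This proves~\eqref{eq:up}.

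Now let $\nu$ satisfy~\eqref{eq:almost} with $\eps$ in place of $\eps_\ell$. A product $a$ of $k$ matrices $A_i^{\pm1}$ satisfies
\begin{equation}\label{eq:words}
d_{\rm TV}(a\nu,\nu)\le k\eps,\qquad\int\dz{\langle a\xi,z\rangle}\,d\nu\le(k+1)\eps .
\end{equation}
For each value of $h$, the first inequality gives
$$\nu\{\Phi(h^{-1}\xi)>\Phi(\xi)\}\le\nu\{\Phi(\xi)>\Phi(h\xi)\}+C\eps .$$
Averaging over the symmetric law of $h$ and using~\eqref{eq:up}, we get
$$0.81\,\nu(\mathcal G)\le\Exp\,\nu\{\Phi(h\xi)>\Phi(\xi)\}\le\tfrac12+C\eps .$$

Finally, $\tN(\xi)>\delta$ requires $\dz{\langle FwX^\alpha\xi,z\rangle}>\delta$ for an allowed $\alpha$ and a word $w$ with $B^{-|w|}>\delta$. There are finitely many such matrices $FwX^\alpha$. By Lemma~\ref{lem:abs}, each is a fixed integer combination of products of the $A_i^{\pm1}$. Markov's inequality and~\eqref{eq:words} give $\nu\{\tN>\delta\}\le C'\eps$. Altogether,
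$$\nu\{|\xi|>R\}\le0.62+C''\eps ,$$
where $C''$ does not depend on the datum. For one sufficiently small $\eps$, the right-hand side is at most $3/4$ at all data with $\Omega\ne0$. Thus $\mathfrak p$ is good, and Theorem~\ref{thm:gap} follows by taking the least $\eps$ over $2\le q\le\ell$.

\end{document}
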